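\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\alloc}{\mathcal{B}}
\newcommand{\bothEFone}{\ensuremath{\frac{\text{EF1}}{\text{inter-EF1}}}}
\newcommand{\bothEFX}{\ensuremath{\frac{\text{EFX}}{\text{inter-EFX}}}}

\title{Delegated Fair Division with Binary Valuations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In delegated fair division, agents are grouped into equally sized centers, and indivisible goods must be divided fairly among the agents and among the centers at once. Deligkas, Fasoulakis, Ioannidis, Mancho and Markakis showed that, when agents have binary additive valuations and centers have bundle-based valuations, an allocation that is EF1 at both levels can be computed in polynomial time. We give a short, elementary proof of this theorem. It rests on the fact that whenever one center envies another, an agent of the first envies an agent of the second. Unfairness at either level can therefore be repaired by passing single goods to envious agents, and two sums of squares bound the number of steps. Under the same assumptions, a small addition to the argument gives EFX at both levels.
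\end{abstract}

\section{Introduction}
Indivisible goods cannot always be divided without envy, so fair division commonly asks for envy-freeness up to one good (EF1)~\cite{Budish,Lipton} or up to any good (EFX)~\cite{Caragiannis}. In many applications the recipients are served through intermediaries, as households are by food banks. Both the recipients and the intermediaries then have a claim to fair treatment.

Deligkas, Fasoulakis, Ioannidis, Mancho and Markakis~\cite{DFD} formalized this situation as \emph{delegated fair division}. Every agent belongs to a \emph{center}. Under \emph{bundle-based} valuations, a center assesses the share of another center by matching the bundles in that share to its own agents in the best possible way. The main technical theorem of~\cite{DFD} concerns agents with binary additive valuations. It provides, in polynomial time, an allocation that is EF1 among the centers and also among all agents, including agents of different centers.

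The algorithm behind that theorem, Bilevel Yankee Swap, works in epochs. Each epoch sorts an envy graph of the centers and then grows a matching along augmenting paths that pass through both agents and centers. Its analysis needs a lemma on how reachability evolves, a comparison of two centers within an epoch, a subadditivity lemma, and an induction over the epochs. We show that the guarantee can be obtained without any of these ingredients.

\subsection{Contribution}
Our main contribution is the proof in Section~\ref{sec:main}. We start by giving each good to any agent who values it. An envious agent then takes a good from an agent she envies whenever she is at least two goods behind that agent, \emph{or her center is at least two goods behind that agent's center}. Each move either makes the agents' bundle sizes more even, or merely permutes these sizes and makes the centers' totals more even. When no move remains, the allocation is fair at both levels, because envy between centers is always witnessed by envy between their agents.

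This recovers every guarantee of~\cite[Section~5]{DFD}. The number of centers and their common size are arbitrary, all goods are allocated, both the realized and the potential variant of bundle-based valuations are covered, the outcome is Pareto optimal, and the running time is polynomial. The proof relies on no outside result.

Two supplements follow, and the main proof depends on neither. Section~\ref{sec:efx} strengthens EF1 to EFX at both levels, again for binary agents and bundle-based centers. By contrast, for identical bivalued agents, EFX among the centers can be incompatible even with EF1 among the agents~\cite[Section~4.1]{DFD}. Also, the theorem in~\cite{DFD} is phrased as a statement about Bilevel Yankee Swap, which our proof replaces with a simpler algorithm. For completeness, Appendix~\ref{app:bys} uses the same fact about envy to verify the original algorithm.

\subsection{Related work}
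The closest work in technique is that of Benabbou, Chakraborty, Igarashi and Zick~\cite[Theorem~3.4]{BCIZ}. For a single level of agents with matroid rank valuations, they reach EF1 by \emph{envy-induced transfers} between clean allocations, and measure progress by the sum of squared utilities. They note a similar transfer argument of Biswas and Barman~\cite{BB}. We take the transfers, the notion of cleanness and the sum of squares from~\cite{BCIZ}, and the agent-level half of our proof is the additive case of their argument. What we add is that the same transfers can serve the centers too, with a second sum of squares breaking ties.

Other single-level results for binary preferences include those of Halpern, Procaccia, Psomas and Shah~\cite{HPPS} and of Babaioff, Ezra and Feige~\cite{BEF}. The Yankee Swap algorithm, on which~\cite{DFD} builds, is due to Viswanathan and Zick~\cite{VZ}.

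Fairness at several levels has also been studied in other models. Scarlett, Teh and Zick~\cite{STZ} combine individual envy-freeness with weighted envy-freeness among groups. Lucet, Benabbou, Beynier and Maudet consider hierarchies of any depth, with welfare-based criteria for matroid rank valuations~\cite{LBBM1} and envy-based criteria for additive valuations~\cite{LBBM2}. We are not aware of an earlier proof of the theorem considered here other than the one in~\cite{DFD}.

\section{Model and preliminaries}
\label{sec:prelims}
We use the model of~\cite{DFD}. There are $k$ centers $C_1,\dots,C_k$ and a set $M$ of $m$ goods. The set $N$ of agents is partitioned into sets $N_1,\dots,N_k$ of size $n$, where $N_i$ consists of the members of $C_i$. Agents have \emph{binary} valuations: $v_a(S)=\sum_{g\in S}v_a(g)$ with $v_a(g)\in\{0,1\}$. Agent $a$ \emph{values} $g$ if $v_a(g)=1$. A good that nobody values is \emph{null}.

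A \emph{partial allocation} $\alloc$ gives pairwise disjoint \emph{bundles} $A_a\subseteq M$ to the agents. It is an \emph{allocation} if the bundles cover $M$. The \emph{bundling} of $C_j$ is $B_j=(A_b)_{b\in N_j}$. We write $|B_j|=\sum_{b\in N_j}|A_b|$ for its number of goods, and $B_j\setminus g$ for the result of deleting $g$ from the bundle that contains it.

\medskip\noindent
{\bf Bundle-based valuations.} Center $C_i$ values the bundling of another center $C_j$ at
\begin{equation}\label{eq:value}
v_{C_i}(B_j)=\max_{\pi}\sum_{a\in N_i}v_a(A_{\pi(a)}),
\end{equation}
where $\pi$ ranges over the bijections from $N_i$ to $N_j$. For its own bundling there are two variants. The \emph{potential} value $v_{C_i}(B_i)$ is given by~\eqref{eq:value} with $j=i$. The \emph{realized} value is $v_{C_i}(B_i)=\sum_{a\in N_i}v_a(A_a)$, which is never larger. All our statements apply to both variants.

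\subsection{Envy-based fairness concepts}
Agent $a$ \emph{envies} agent $b$ if $v_a(A_b)>v_a(A_a)$. Center $C_i$ \emph{envies} center $C_j$ if $v_{C_i}(B_j)>v_{C_i}(B_i)$.

\begin{definition}[Fairness at both levels]
A partial allocation is \bothEFone{} if the following hold.
\begin{itemize}
\item Whenever an agent $a$ envies an agent $b$, of any center, $v_a(A_b\setminus g)\le v_a(A_a)$ for some $g\in A_b$.
\item Whenever a center $C_i$ envies a center $C_j$, $v_{C_i}(B_j\setminus g)\le v_{C_i}(B_i)$ for some good $g$ in $B_j$.
\end{itemize}
It is \bothEFX{} if both conditions hold with ``every'' in place of ``some'', goods of value zero included.
\end{definition}

Following~\cite{BCIZ}, we call a partial allocation \emph{clean} if every agent values all the goods she holds. Since no bundle or bundling is worth more than its number of goods, we have the following.

\begin{observation}\label{obs:size}
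In a clean partial allocation, $v_a(A_a)=|A_a|$ for every agent, and $v_{C_i}(B_i)=|B_i|$ for every center in both variants. Hence $|A_b|>|A_a|$ if $a$ envies $b$, and $|B_j|>|B_i|$ if $C_i$ envies $C_j$.
\end{observation}

\section{Inter-fairness via single transfers}
\label{sec:main}
Consider a clean partial allocation and agents $a\in N_i$ and $b\in N_j$, where possibly $i=j$. We call the pair $(a,b)$ \emph{active} if $a$ envies $b$ and
\[
|A_b|\ge |A_a|+2 \qquad\text{or}\qquad |B_j|\ge |B_i|+2 .
\]
A \emph{transfer} from $b$ to $a$ moves one good that $a$ values from $A_b$ to $A_a$. Such a good exists whenever $a$ envies $b$, and the result is again clean.

\begin{algorithm}[h]
\caption{\textsc{Two-Level Transfers}}
\label{alg:main}
\DontPrintSemicolon
Give every non-null good to an arbitrary agent who values it\;
\While{there is an active pair $(a,b)$}{
  Make a transfer from $b$ to $a$\;
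}
Give the null goods to an arbitrary agent\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that agents have binary valuations and centers have bundle-based valuations, realized or potential. Then Algorithm~\ref{alg:main} returns an \bothEFone{} allocation in polynomial time. The allocation maximizes the total value of the agents, and is thus Pareto optimal.
\end{theorem}

The first lemma links the two levels.

\begin{lemma}\label{lem:witness}
If $C_i$ envies $C_j$, then some agent of $C_i$ envies some agent of $C_j$.
\end{lemma}
\begin{proof}
For a bijection $\pi$ attaining the maximum in~\eqref{eq:value},
\[
\sum_{a\in N_i}v_a(A_{\pi(a)})>v_{C_i}(B_i)\ge\sum_{a\in N_i}v_a(A_a).
\]
So $v_a(A_{\pi(a)})>v_a(A_a)$ for some $a\in N_i$.
\end{proof}

\begin{lemma}\label{lem:fair}
A clean partial allocation with no active pair is \bothEFX.
\end{lemma}
\begin{proof}
Suppose that $a$ envies $b$. As $(a,b)$ is not active, every $g\in A_b$ satisfies
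\[
v_a(A_b\setminus g)\le |A_b|-1\le |A_a|=v_a(A_a).
\]
Suppose that $C_i$ envies $C_j$. By Lemma~\ref{lem:witness}, some $a\in N_i$ envies some $b\in N_j$. As $(a,b)$ is not active, every good $g$ in $B_j$ satisfies
\[
v_{C_i}(B_j\setminus g)\le |B_j|-1\le |B_i|=v_{C_i}(B_i).\qedhere
\]
\end{proof}

To measure progress, let
\[
P=\sum_{a\in N}|A_a|^2\qquad\text{and}\qquad Q=\sum_{j=1}^{k}|B_j|^2,
\]
and order the pairs $(P,Q)$ lexicographically.

\begin{lemma}\label{lem:progress}
If $(a,b)$ is active, then a transfer from $b$ to $a$ strictly decreases $(P,Q)$.
\end{lemma}
\begin{proof}
Let $a\in N_i$ and $b\in N_j$. The transfer lowers $P$ by $2(|A_b|-|A_a|-1)$, which is nonnegative by Observation~\ref{obs:size}. If this amount is zero, then the pair is active because $|B_j|\ge|B_i|+2$. In that case $i\ne j$, and the transfer lowers $Q$ by $2(|B_j|-|B_i|-1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
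Both $P$ and $Q$ are integers between $0$ and $m^2$, so by Lemma~\ref{lem:progress} there are fewer than $(m^2+1)^2$ transfers. Each is found by inspecting all pairs of agents, so the running time is polynomial. When the loop ends, the partial allocation is \bothEFone{} by Lemma~\ref{lem:fair}. Adding the null goods changes no value, either before or after the deletion of a good, so the output is \bothEFone{} too. Finally, every non-null good is held by an agent who values it, so the total value is maximum.
\end{proof}

\section{From EF1 to EFX: Placing the null goods}
\label{sec:efx}
If there are no null goods, Lemma~\ref{lem:fair} shows that Algorithm~\ref{alg:main} already achieves EFX at both levels. Null goods can spoil this, since deleting one never reduces envy. As in~\cite{Lipton}, the remedy is to give them to an unenvied agent, but here her center must be unenvied as well. Looking two transfers ahead ensures that such an agent exists.

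\begin{theorem}\label{thm:efx}
Suppose that agents have binary valuations and centers have bundle-based valuations, realized or potential. Then an \bothEFX{} allocation that maximizes the total value of the agents can be computed in polynomial time.
\end{theorem}
\begin{proof}
Start with a clean partial allocation of all the non-null goods. As long as reassigning at most two goods gives a clean partial allocation with smaller $(P,Q)$, do so. There are fewer than $(m^2+1)^2$ steps, each with $O((mkn)^2)$ candidates. By Lemmas~\ref{lem:progress} and~\ref{lem:fair}, the result $\alloc$ has no active pair and is \bothEFX.

It suffices to find an agent $a\in N_i$ such that neither $a$ nor $C_i$ is envied in $\alloc$. Giving her the null goods changes no value and leaves every envied bundle and bundling as it was. If no center is envied, then by Observation~\ref{obs:size} any agent with a smallest bundle will do.

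Otherwise, let $C_i$ envy $C_j$. By Lemma~\ref{lem:witness}, some $a\in N_i$ envies some $b\in N_j$. Let $\alloc'$ be obtained from $\alloc$ by a transfer of a good $g$ from $b$ to $a$. Since $|A_b|>|A_a|$ and $|B_j|>|B_i|$, neither $P$ nor $Q$ increases. Thus $\alloc'$ has no active pair, as otherwise two transfers would improve $\alloc$. By Lemma~\ref{lem:fair}, $\alloc'$ is \bothEFX. So for every agent $c\ne a$ and every center $C_h\ne C_i$,
\[
v_c(A_a)=v_c(A'_a\setminus g)\le|A'_c|\le|A_c|
\quad\text{and}\quad
v_{C_h}(B_i)=v_{C_h}(B'_i\setminus g)\le|B'_h|\le|B_h| .
\]
Hence neither $a$ nor $C_i$ is envied in $\alloc$. The total value is maximum for the same reason as before.
\end{proof}

\section{Discussion}
For binary agents and bundle-based centers, fairness at the second level costs one extra condition in the transfer rule and one extra sum of squares. We close with three comments on the reach of the argument.

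\begin{enumerate}
\item {\bf Unequal centers.} Sections~\ref{sec:main} and~\ref{sec:efx} use equal sizes only through the bijections in~\eqref{eq:value}. If the maximum is taken over matchings between $N_i$ and $N_j$, then Observation~\ref{obs:size} and Lemma~\ref{lem:witness} remain true, and so both theorems hold for arbitrary sizes. The comparison between centers stays unweighted. We do not address entitlements proportional to size.

\item {\bf Item-based valuations.} If a center may repackage the goods of another center, Lemma~\ref{lem:witness} fails. An agent holding one good that she values envies nobody who holds a single good, yet her center may wish to pool two such goods for her.

\item {\bf General additive agents.} Lemma~\ref{lem:witness} holds for arbitrary agent valuations, but Lemmas~\ref{lem:fair} and~\ref{lem:progress} identify value with size. Extending the proof beyond binary preferences would need another measure of progress.
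\end{enumerate}

\appendix

\section{The guarantee for Bilevel Yankee Swap}
\label{app:bys}
Nothing above depends on this appendix. It shows that Lemma~\ref{lem:witness} also shortens the analysis of the algorithm of~\cite{DFD}, which we restate in terms of flows.

Null goods are set aside and handed out arbitrarily at the end. The other goods are allocated in epochs. The network of an epoch has a sink $t$ and unit-capacity arcs
\[
C_i\to a\quad (a\in N_i),\qquad a\to g\quad (v_a(g)=1),\qquad g\to t,
\]
where $g$ ranges over the goods that remain. An \emph{assignment} gives each agent at most one remaining good, which she must value. Equivalently, it is an integral flow from the centers to $t$.

An epoch begins by ordering the centers so that $C_i$ precedes $C_j$ whenever $C_i$ envies $C_j$ in the current partial allocation. Such an order exists by Observation~\ref{obs:size}. Starting from the empty assignment, the algorithm then visits the centers cyclically in this order. A center that has a residual path to $t$ augments along one. It thereby gains a good, while the other centers keep their numbers of goods. A center with no such path is \emph{skipped}. Once no center has a path, the assignment is added to the bundles and the epoch ends.

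The transfer$^+$ graph of~\cite{DFD} is this residual network with $t$ removed and each assigned good merged with its holder. So a center has an eligible agent in the sense of~\cite{DFD} exactly when it has a residual path to $t$. A transfer$^+$ path may revisit the center that started it, which has no effect on the counts.

\begin{theorem}[\cite{DFD}]\label{thm:bys}
For binary agents and bundle-based centers, realized or potential, Bilevel Yankee Swap runs in polynomial time and its output is \bothEFone.
\end{theorem}

The next lemma replaces the reachability analysis of~\cite{DFD}. The use of subadditivity and the argument for the agents that come after it follow~\cite{DFD}.

\begin{lemma}\label{lem:epoch}
View the final assignment $X=(X_1,\dots,X_k)$ of an epoch as a partial allocation on its own. If $C_i$ envies $C_j$ in $X$, then $C_j$ precedes $C_i$ in that epoch and $|X_j|=|X_i|+1$.
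\end{lemma}
\begin{proof}
By Lemma~\ref{lem:witness}, some $a\in N_i$ envies some $b\in N_j$ in $X$. Thus $a$ holds nothing and values the good of $b$, and a transfer from $b$ to $a$ gives another assignment $X'$.

Suppose that $C_i$ was skipped when the assignment was $Y$, and that $C_j$ gained a good later. The centers' counts never decrease, so $|X'_i|\ge|Y_i|+1$ and $|X'_h|\ge|Y_h|$ for all $h\ne i$. Discard goods from $X'$ until these are equalities. Then $X'-Y$ is a unit flow from $C_i$ to $t$ in the residual network of $Y$. It contains a path from $C_i$ to $t$, a contradiction.

So $C_i$ is never skipped before the last gain of $C_j$. Visits to the two centers alternate, and therefore $|X_j|\le|X_i|$ if $C_i$ comes first, and $|X_j|\le|X_i|+1$ otherwise. Since envy forces $|X_j|>|X_i|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bys}]
Each epoch makes at least one augmentation, and there are at most $m$ augmentations in all, so the running time is polynomial. Null goods do not affect EF1, and we ignore them.

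Fix centers $C_i\ne C_j$, and let $X^\rho$ be the final assignment of epoch $\rho$. If the goods of $B_j$ are split into parts, each good staying with its holder, then $v_{C_i}(B_j)$ is at most the sum of the values of the parts. Indeed, an optimal bijection for the whole can be used for each part. So $C_i$ does not envy $C_j$ at the end unless it envies $C_j$ in some $X^\rho$.

Take the last such $\rho$ and any good $g$ in $X^\rho_j$, and let $D$ be the partial allocation at the start of epoch $\rho$. By Lemma~\ref{lem:epoch}, $|X^\rho_j|=|X^\rho_i|+1$ and $C_j$ precedes $C_i$ in this epoch. The latter means that $C_i$ does not envy $C_j$ in $D$. Hence
\begin{align*}
v_{C_i}(B_j\setminus g)
&\le v_{C_i}(D_j)+v_{C_i}(X^\rho_j\setminus g)+\sum_{\sigma>\rho}v_{C_i}(X^\sigma_j)\\
&\le |D_i|+|X^\rho_i|+\sum_{\sigma>\rho}|X^\sigma_i|=v_{C_i}(B_i).
\end{align*}

Now fix an agent $a\in N_i$. If she gets a good in every epoch, she envies nobody. Otherwise, let $\tau$ be the first epoch in which she gets none. She values no good $g$ that remains after epoch $\tau$, since $C_i\to a\to g\to t$ would be a residual path. Thus $v_a(A_b)\le\tau\le v_a(A_a)+1$ for every agent $b$. If she envies $b$, deleting from $A_b$ a good that she values removes the envy.
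\end{proof}

\end{document}
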